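\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ic}{\mathbin{\square}}

\title{The Hamilton--Jacobi Diagram of Deep Learning\\ from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The commutative diagram of Mi\~noza, Legara and Monterola connects log-sum-exp layers, tropical layers, and the viscous and inviscid Hamilton--Jacobi equations. In this paper it is derived from one estimate. After a change of variables, each corner is the negative logarithm of an $L^p$ norm on the unit cube, with $p=1/\eps$, and finite width amounts to rounding the argument of a Lipschitz function. The triangle inequality then gives the rate $O(N^{-1/d})$ uniformly down to and including $\eps=0$. The vanishing-viscosity limit, the exchange of limits, and the convergence of stacked layers follow, with no Laplace principle, comparison principle, or truncation of the domain. The rate is obtained against the solution on all of $\R^d$, where the original argument treats a bounded box. Anisotropic Hamiltonians, and kernel networks for convex superlinear Hamiltonians, are covered by the same proof.
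\end{abstract}

% ============================================================
\section{Introduction}

\begin{center}
\textit{Why do the limits of infinite width and zero viscosity commute?}
\end{center}

A log-sum-exp (LSE) layer of width $N$ and its tropical counterpart are
\begin{equation}
 f_\eps^N(x)=\eps\log\sum_{j=1}^N e^{(W_j\cdot x+b_j)/\eps},
 \qquad
 f_0^N(x)=\max_j\,(W_j\cdot x+b_j).
 \label{eq:layer}
\end{equation}
The main theorem of \citet[Theorem~7.1]{minoza2026} places these in a square with the Hopf--Cole and Hopf--Lax solutions of a Hamilton--Jacobi (HJ) equation. Its five claims are an exact layer identity, a tower property in depth, a rate in width, a vanishing-viscosity limit, and the commutation of the last two. The first and fourth are also stated separately there, as Theorems~4.1, 4.4 and~5.1.

The original proof, which appears to be the only one available, uses three analytic ingredients. A cell-by-cell estimate on a bounded box gives the width limit. The Laplace principle, proved by separate upper and lower bounds and a splitting of the domain, gives the viscosity limit. An $O(\sqrt\eps)$ bound from the PDE comparison principle is quoted for the exchange. The first ingredient concerns an integral over a box and the other two an integral over $\R^d$, so completing that route also requires a tail estimate.

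Here one inequality does all of this work. There are a Lipschitz function $\psi$ on the unit cube and a rounding map $Q$ such that the PDE solution is $-\log\|\psi\|_{1/\eps}$ and the network predictor is $-\log\|\psi\circ Q\|_{1/\eps}$. The two are compared by
\begin{equation}
 \bigl|\,\|\psi\circ Q\|_p-\|\psi\|_p\,\bigr|
 \;\le\;\|\psi\circ Q-\psi\|_p
 \;\le\;\|\psi\circ Q-\psi\|_\infty,
 \qquad 1\le p\le\infty .
 \label{eq:triangle}
\end{equation}
The tropical regime is the case $p=\infty$ and needs no argument of its own.

\paragraph{Contributions.}
The theorem is due to \citet{minoza2026}, and the contribution is its proof. Reading log-sum-exp as a norm is standard, and the grid is a known quadrature rule \citep{suzuki2024}; Appendix~\ref{app:related} gives the attributions. Combining the two yields:
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item a quadrature bound on the whole space, uniform on closed intervals $0\le\eps\le E$ (Lemma~\ref{lem:main});
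\item the five claims of the diagram, with no further analytic input (Theorem~\ref{thm:diagram});
\item the extension to convex superlinear Hamiltonians that is asserted in the original statement (Proposition~\ref{prop:general}).
\end{enumerate}

\paragraph{Notation.}
The initial datum $g:\R^d\to\R$ is $\Lambda$-Lipschitz. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm on the cube $I^D$, where $I=(-\frac12,\frac12)$, and $1/0=\infty$. Inf-convolution is $(f\ic h)(x)=\inf_y\{f(y)+h(x-y)\}$, and $H^*$ is the Legendre transform of $H$.

% ============================================================
\section{Background}

\paragraph{The Soft Minimum.}
For a continuous function $F$ and a positive measure $\mu$, put
\[
 M_\eps(F;\mu)=-\eps\log\int e^{-F/\eps}\,d\mu\quad(\eps>0),
 \qquad
 M_0(F;\mu)=\inf_{\operatorname{supp}\mu}F .
\]
By Tonelli's theorem, a soft minimum over a product measure can be taken one variable at a time. If $\mu=\sum_jw_j\delta_{y_j}$ has finitely many atoms, the integral lies between $(\min_jw_j)e^{-M_0/\eps}$ and $(\sum_jw_j)e^{-M_0/\eps}$. Hence, for every $F$,
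\begin{equation}
 -\eps\log\textstyle\sum_jw_j\;\le\;M_\eps(F;\mu)-M_0(F;\mu)\;\le\;-\eps\log\min_jw_j .
 \label{eq:finite}
\end{equation}

\paragraph{The Four Corners.}
Let $H(p)=p^\top Ap$ with $A$ symmetric positive definite, and set
\[
 c_t(z)=tH^*(z/t)=\frac{z^\top A^{-1}z}{4t},
 \qquad F_x(y)=g(y)+c_t(x-y).
\]
Given $\mu_N=\sum_{j=1}^Nw_j\delta_{y_j}$ with $w_j>0$, define for $\eps\ge0$
\begin{equation}
 u_\eps(x,t)=M_\eps(F_x;dy),
 \qquad
 u_\eps^N(x,t)=M_\eps(F_x;\mu_N).
 \label{eq:corners}
\end{equation}
These are the Hopf--Cole formula ($\eps>0$) and the Hopf--Lax formula ($\eps=0$), under Lebesgue measure and under $\mu_N$.

\paragraph{Hamilton--Jacobi Equations.}
As in \citet{minoza2026}, formula \eqref{eq:corners} leaves out the normalizing constant $\kappa_\eps(t)=\frac\eps2\log\det(4\pi\eps tA)$, with $\kappa_0=0$. Write $S_tg=u_\eps(\cdot,t)+\kappa_\eps(t)$. For $\eps>0$,
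\begin{equation}
 e^{-S_tg/\eps}=\gamma_t*e^{-g/\eps},
 \label{eq:heat}
\end{equation}
where $\gamma_t$ is the density of $\mathcal N(0,2\eps tA)$. The right side solves $\partial_tv=\eps\nabla\cdot(A\nabla v)$, which the substitution $v=e^{-u/\eps}$ of \citet{hopf1950} turns into
\[
 \partial_tu+H(\nabla u)=\eps\,\nabla\cdot(A\nabla u).
\]
Thus $S_tg$ solves the viscous HJ equation. So does $u_\eps^N+\kappa_\eps$ for $t>0$, since its transform is a positive combination of translates of $\gamma_t$. The Hopf--Lax formula is classically the viscosity solution at $\eps=0$ \citep{crandall1983,evans2010}. That fact names the fourth corner and is not used in any proof below.

\paragraph{Stacked Layers.}
In the composition rule of \citet{minoza2026}, each layer takes as its initial data the previous layer's solution, evaluated at its own support points. For times $t_1,\dots,t_k>0$ and widths $N_1,\dots,N_k$, this is the recursion
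\begin{equation}
 U_0=g,\qquad
 U_\ell(x)=M_\eps\bigl(U_{\ell-1}+c_{t_\ell}(x-\cdot);\,\mu_{N_\ell}\bigr).
 \label{eq:stack}
\end{equation}
Let $V_\ell$ be given by the same recursion with Lebesgue measure at every step. At depth one, $U_1$ and $V_1$ are the functions in \eqref{eq:corners}.

% ============================================================
\section{From Soft Minima to Norms}

\paragraph{The Tangent Grid.}
The map $T(z)=(\tan\pi z_1,\dots,\tan\pi z_D)$ carries $I^D$ onto $\R^D$, with Jacobian
\[
 J(z)=\prod_{i=1}^D\pi(1+\tan^2\pi z_i)\ge1 .
\]
Divide the $i$th side of the cube into $n_i$ equal parts, and let $Z$ be the set of centres of the resulting cells. The \emph{tangent grid} of resolution $n=\min_in_i$ is the measure
\[
 \nu=\frac1{n_1\cdots n_D}\sum_{z\in Z}J(z)\,\delta_{T(z)} .
\]
It is the midpoint rule in the variable $z$. A product of tangent grids is a tangent grid.

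\begin{lemma}[One bound for all viscosities]
\label{lem:main}
Let $B,E>0$, and suppose that $F:\R^D\to\R$ satisfies, for all $y,y'$,
\begin{equation}
 F(0)\le B,\qquad F(y)\ge \frac{|y|}B-B,\qquad
 |F(y)-F(y')|\le B(1+|y|+|y'|)\,|y-y'| .
 \label{eq:hyp}
\end{equation}
Then every tangent grid $\nu$ of resolution $n$ satisfies
\[
 \bigl|M_\eps(F;\nu)-M_\eps(F;dy)\bigr|\le\frac{C(B,D,E)}{n}
 \qquad\text{for all }0\le\eps\le E .
\]
\end{lemma}

\noindent\textit{Proof.} Given in Appendix~\ref{app:proofs}. $\square$

\medskip
The usual error analysis of the midpoint rule differentiates the integrand $e^{-F/\eps}$ and produces a factor $1/\eps$. The proof of the lemma differentiates its $\eps$th power, leaving $1/\eps$ in the exponent of the norm, where \eqref{eq:triangle} does not depend on it.

% ============================================================
\section{The Commutative Diagram}

By Claim~(i) below, the top row of the following square consists of the two layers \eqref{eq:layer}, each subtracted from a fixed quadratic:
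\[
\begin{array}{ccc}
 \text{LSE layer }(u_\eps^N) & \xrightarrow{\ \eps\to0\ } & \text{tropical layer }(u_0^N)\\[4pt]
 \big\downarrow{\scriptstyle\,N\to\infty} & & \big\downarrow{\scriptstyle\,N\to\infty}\\[4pt]
 \text{Hopf--Cole }(u_\eps) & \xrightarrow{\ \eps\to0\ } & \text{Hopf--Lax }(u_0).
\end{array}
\]

\begin{theorem}[The diagram commutes; {\citealp[Theorem~7.1]{minoza2026}}]
\label{thm:diagram}
Let $g$ be Lipschitz, $A\succ0$, $t>0$, $E>0$, and let $K\subset\R^d$ be compact. In Claim~(i) the atoms and masses of $\mu_N$ are arbitrary. In the other claims $\mu_N$ is the tangent grid with every $n_i=\lfloor N^{1/d}\rfloor$, one atom being split into coincident atoms if needed to reach width $N$. The constants $C$ do not depend on $x\in K$, on $\eps\in[0,E]$, or on the widths.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Layer identity.} If $W_j=A^{-1}y_j/(2t)$ and $b_j=-g(y_j)-c_t(y_j)+\eps\log w_j$, then $f_\eps^N(x)=c_t(x)-u_\eps^N(x,t)$ for all $x\in\R^d$ and $\eps\ge0$.
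\item \emph{Tower property.} If $t=t_1+\dots+t_k$, then $S_{t_1}\circ\dots\circ S_{t_k}g=S_tg$ for all $\eps\ge0$. Each $c_{t_\ell}-U_\ell$ is a layer of the form \eqref{eq:layer}, and on $K$
\[
 \Bigl|U_k+\sum_\ell\kappa_\eps(t_\ell)-S_tg\Bigr|\le C\max_\ell N_\ell^{-1/d}.
\]
\item \emph{Width.} $|u_\eps^N-u_\eps|\le CN^{-1/d}$ on $K$ for all $0\le\eps\le E$.
\item \emph{Viscosity.} $u_\eps\to u_0$ as $\eps\to0$, uniformly on $K$.
\item \emph{Commutativity.} With all limits uniform on $K$,
\[
 \lim_{\eps\to0}\,\lim_{N\to\infty}u_\eps^N=u_0=\lim_{N\to\infty}\,\lim_{\eps\to0}u_\eps^N .
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} Given in Appendix~\ref{app:proofs}. $\square$

\begin{remark}[The quadrature measure]
Taking $A=I$ and $w_j=1$ in Claim~(i) gives the original identity $f_\eps^N=|x|^2/(4t)-u_\eps^N$. Claim~(iii) needs quadrature weights, because $N$ unit masses in a bounded set give $u_\eps^N\le C-\eps\log N\to-\infty$. The original proof accordingly weights its atoms by cell volumes. The tangent grid plays that role here, and it depends on none of $g$, $A$, $t$, $x$ or $\eps$. Uniform grids on a box are treated in Appendix~\ref{app:discussion}.
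\end{remark}

\paragraph{Convex Hamiltonians.}
The original statement also asserts the facts behind Claims~(ii)--(v) for convex superlinear $H$, with a suitable network. The network proposed for such $H$ in Appendix~H of that paper is \eqref{eq:corners} with cost $c_t=tH^*(\cdot/t)$. It is the case $R=\infty$ below.

\begin{proposition}[Kernel networks]
\label{prop:general}
Let $H:\R^d\to\R$ be convex and superlinear, and let $\Lambda<R\le\infty$. Define $U_k$ and $V_k$ using the cost
\[
 c_t(z)=tL_R(z/t),\qquad L_R(v)=\sup_{|p|\le R}\{p\cdot v-H(p)\},
\]
with the grids, $K$, $E$ and $t=t_1+\dots+t_k$ of Theorem~\ref{thm:diagram}.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item For $\eps>0$, $e^{-V_k/\eps}=e^{-c_{t_k}/\eps}*\dots*e^{-c_{t_1}/\eps}*e^{-g/\eps}$. For $\eps=0$ and every such $R$, $V_k$ is the Hopf--Lax solution $u_0=g\ic tH^*(\cdot/t)$.
\item As $\min_\ell N_\ell\to\infty$, $U_k\to V_k$ uniformly in $(x,\eps)\in K\times[0,E]$. For finite $R$ the error is $O(\max_\ell N_\ell^{-1/d})$.
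\item As $\eps\to0$, $V_k\to u_0$ uniformly on $K$. Both iterated limits of $U_k$ equal $u_0$.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof.} Given in Appendix~\ref{app:proofs}. $\square$

% ============================================================
\section{Conclusion}

The two limits commute because width controls a rounding error that is small in the supremum norm, and therefore in every $L^p$ norm on the cube at once. The networks converge uniformly on a range of viscosities that contains zero. Each finite network is continuous at $\eps=0$, so their limit is too, and that continuity is the passage from Hopf--Cole to Hopf--Lax.

% ============================================================
\appendix

% ============================================================
\section{Related Work}
\label{app:related}

\paragraph{Networks and HJ equations.}
\citet[Remark~3.2]{darbon2019} observed that an LSE network solves a viscous HJ equation, and \citet{darbonmeng2020} represented Hopf--Lax solutions by networks with a Lagrangian activation. The diagram is due to \citet{minoza2026}. Two algebraic steps of their proof are kept unchanged: expanding the square for Claim~(i), and the heat semigroup law for the exact part of Claim~(ii).

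\paragraph{Log-partition functions.}
The closest earlier estimates are those of \citet{holzmuller2025} on the unit cube. They use the fact that the log-partition function is $1$-Lipschitz in the supremum norm to obtain optimal deterministic rates, and they bound the zero-temperature limit separately in their Lemma~3. The cell estimate of \citet{minoza2026} is an instance of the same fact. It does not apply directly on $\R^d$, where $F_x$ is unbounded and so has no uniform approximation taking finitely many values. The present proof approximates the bounded function $\psi$ instead. Laplace approximations of general inf-convolutions are studied by \citet{tibshirani2024}.

\paragraph{Quadrature by change of variables.}
The tangent grid is the M\"obius-transformed trapezoidal rule of \citet{suzuki2024}, shifted by half a step and applied in each coordinate. The idea that decay of the integrand absorbs growth of the Jacobian is used there and by \citet{kritzer2018}, for integrals against a fixed weight. The step added here is to apply it to the $\eps$th power of the integrand, which makes the bound uniform as the weight concentrates.

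\paragraph{Classical ingredients.}
The analogy between log-sum-exp and $L^p$ norms is a familiar form of Maslov dequantization \citep{litvinov2007}. The deduction of Claims~(iv) and~(v) from uniform convergence is the Moore--Osgood argument \citep[Theorem~7.11]{rudin1976}, written out below. For finite $R$, the function $L_R$ is the Pasch--Hausdorff envelope of $H^*$.

% ============================================================
\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:main} (One Bound for All Viscosities)}

Since $M_\eps(F;\mu)=E\,M_{\eps/E}(F/E;\mu)$, it suffices, after enlarging $B$, to treat $E=1$. Let $Q$ send each point of $I^D$ to the centre of its cell, and put
\[
 \psi(z)=J(z)^\eps\,e^{-F(T(z))}.
\]
The substitution $y=T(z)$ and the definition of $\nu$ give
\begin{equation}
 M_\eps(F;dy)=-\log\|\psi\|_{1/\eps},
 \qquad
 M_\eps(F;\nu)=-\log\|\psi\circ Q\|_{1/\eps}.
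 \label{eq:norms}
\end{equation}
At $\eps=0$ these hold directly by the definition of $M_0$, as $\psi$ is continuous.

Write $y=T(z)$ and $\tau_i=\tan\pi z_i$. On each line in the $i$th coordinate direction, $\psi$ is locally Lipschitz, and almost everywhere on that line
\[
 \partial_i\psi=\pi\bigl[2\eps\tau_i-(1+\tau_i^2)\,\partial_iF(y)\bigr]\,\psi .
\]
By \eqref{eq:hyp} and $J^\eps\le J\le\pi^D(1+|y|^2)^D$, this is bounded in absolute value by a polynomial in $|y|$ times $e^{-|y|/B}$, hence by a constant $C_1(B,D)$. Therefore $\|\psi\circ Q-\psi\|_\infty\le DC_1/n$. By \eqref{eq:triangle}, the two norms in \eqref{eq:norms} differ by at most $DC_1/n$.

It remains to take logarithms. If $z\in[-\frac18,\frac18]^D$, then $z$ and $Qz$ lie in $[-\frac38,\frac38]^D$, where \eqref{eq:hyp} and $J\ge1$ give $\psi\ge m$ for some $m=m(B,D)>0$. Each of the two norms dominates the corresponding $L^1$ norm, so each is at least $4^{-D}m$. Their logarithms thus differ by at most $4^DDC_1/(mn)$. \qed

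\subsection*{Proof of Theorem~\ref{thm:diagram} (Commutative Diagram)}

\noindent\textbf{Claim~(i).}
Expanding $c_t(x-y_j)$ gives $W_j\cdot x+b_j=c_t(x)-F_x(y_j)+\eps\log w_j$. Substitute this in \eqref{eq:layer}. No regularity of $g$ is involved.

\medskip\noindent\textbf{Claim~(iii).}
The function $F_x$ is a Lipschitz function plus a positive definite quadratic centred at $x$, so it satisfies \eqref{eq:hyp} with one $B$ for all $x\in K$. Apply Lemma~\ref{lem:main} with $D=d$ and $n=\lfloor N^{1/d}\rfloor\ge N^{1/d}/2$.

\medskip\noindent\textbf{Claims~(iv) and~(v).}
For fixed $N$, \eqref{eq:finite} gives $u_\eps^N\to u_0^N$ uniformly as $\eps\to0$. Using Claim~(iii) at $\eps$ and at $0$,
\[
 \limsup_{\eps\to0}\,\sup_K|u_\eps-u_0|\le2CN^{-1/d}.
\]
Since $N$ is arbitrary, Claim~(iv) follows. All four arrows of the square are now established, and both paths end at $u_0$. This is Claim~(v).

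\medskip\noindent\textbf{Claim~(ii).}
For $\eps>0$, the tower property follows from \eqref{eq:heat} and $\gamma_s*\gamma_{s'}=\gamma_{s+s'}$. For $\eps=0$, it follows from $c_s\ic c_{s'}=c_{s+s'}$: convexity gives $c_s(a)+c_{s'}(a')\ge c_{s+s'}(a+a')$, with equality when $a/s=a'/s'$. Claim~(i), with $U_{\ell-1}$ in place of $g$, shows that $c_{t_\ell}-U_\ell$ is a layer.

For the rate, unroll \eqref{eq:stack} into a single soft minimum over $\xi=(\xi_1,\dots,\xi_k)\in\R^{kd}$. With $\xi_{k+1}=x$ and
\[
 P_x(\xi)=g(\xi_1)+\sum_{\ell=1}^kc_{t_\ell}(\xi_{\ell+1}-\xi_\ell),
\]
this gives
\begin{equation}
 U_k(x)=M_\eps(P_x;\mu_{N_1}\otimes\dots\otimes\mu_{N_k}),
 \qquad V_k(x)=M_\eps(P_x;d\xi).
 \label{eq:paths}
\end{equation}
The first and third conditions of \eqref{eq:hyp} hold for $P_x$ as they do for $F_x$. For the second, fix $r>\Lambda$ and $C_0$ with $c_{t_\ell}(z)\ge r|z|-C_0$ for all $\ell$ and $z$. In terms of the path length $\sigma=\sum_\ell|\xi_{\ell+1}-\xi_\ell|$,
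\begin{equation}
 P_x(\xi)\ge g(x)+(r-\Lambda)\sigma-kC_0,
 \qquad |\xi|\le\sqrt k\,(|x|+\sigma).
 \label{eq:coercive}
\end{equation}
So Lemma~\ref{lem:main} applies with $D=kd$, uniformly in $x\in K$, and gives $|U_k-V_k|\le C\max_\ell N_\ell^{-1/d}$. Finally, $V_k+\sum_\ell\kappa_\eps(t_\ell)=S_tg$ by the tower property. \qed

\subsection*{Proof of Proposition~\ref{prop:general} (Kernel Networks)}

The function $L_R$ is convex, and it is finite because $H$ is superlinear, so it is continuous. For finite $r\in(\Lambda,R]$ it satisfies $L_R(v)\ge r|v|-\max_{|p|\le r}H(p)$. Hence \eqref{eq:paths} and \eqref{eq:coercive} remain valid.

\medskip\noindent\textbf{Part~(a).}
The formula for $\eps>0$ is the recursion for $V_k$, exponentiated. For $\eps=0$, convexity gives $V_k=g\ic c_t$ as before, which settles $R=\infty$. The conjugate of a sum of two proper convex functions, one of them finite everywhere, is the inf-convolution of their conjugates \citep[Theorem~16.4]{rockafellar1970}. Applied to $H$ and the indicator of the ball of radius $R<\infty$, this gives $c_t=R|\cdot|\ic tH^*(\cdot/t)$. Since $g$ is $R$-Lipschitz, $g\ic R|\cdot|=g$, and so $g\ic c_t=u_0$.

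\medskip\noindent\textbf{Part~(b).}
For finite $R$ the cost is $R$-Lipschitz, so $P_x$ satisfies \eqref{eq:hyp} and Lemma~\ref{lem:main} applies. For $R=\infty$, rescale to $E=1$ and form $\psi$ from $F=P_x$ as in the proof of the lemma. It is jointly continuous in $(z,x,\eps)$, and by \eqref{eq:coercive} it tends to zero uniformly at the boundary of the cube. It is therefore uniformly continuous on $I^{kd}\times K\times[0,1]$, and $\|\psi\circ Q-\psi\|_\infty\to0$ uniformly in $(x,\eps)$. The lower bound $m$ exists by compactness. Now \eqref{eq:triangle} and \eqref{eq:norms} give the claim.

\medskip\noindent\textbf{Part~(c).}
The proof of Claims~(iv) and~(v) used only \eqref{eq:finite} and convergence in width that is uniform in $(x,\eps)$. It applies to \eqref{eq:paths} by Part~(b), and Part~(a) identifies the limit. \qed

% ============================================================
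\section{Discussion and Limitations}
\label{app:discussion}

\paragraph{Uniform grids on a box.}
The setting of the original quadrature proof is recovered by taking $T$ to be an affine map onto a box $\Omega$, divided into cubes of side $h$. Then $J$ is constant, every mass equals $h^d$, and \eqref{eq:norms} holds with Lebesgue measure on $\Omega$. The ratio $(\psi\circ Q)/\psi$ lies between $e^{-\delta}$ and $e^{\delta}$, where $\delta=\operatorname{Lip}(F_x|_\Omega)\sqrt d\,h$. The two soft minima therefore differ by at most $\delta$ for every $\eps\ge0$, which is the estimate of \citet{minoza2026}. Claims~(iv) and~(v) follow as above, with integrals and infima over $\Omega$. For $\eps>0$ this limit is strictly larger than the whole-space function $u_\eps$. The tangent map removes that discrepancy.

\paragraph{Non-quadratic Hamiltonians.}
For non-quadratic $H$ and $\eps>0$, the kernel integral $V_k$ is a smoothing of the Hopf--Lax solution and in general does not solve the viscous PDE \citep[Theorem~4.3]{minoza2026}. Its tower property is the convolution identity of Proposition~\ref{prop:general}(a). The semigroup and vanishing-viscosity properties of that PDE itself belong to classical viscosity theory and involve no network. They are neither used nor reproved here.

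\paragraph{Constants.}
The constants depend on $g$, the Hamiltonian, the dimension, $K$, $E$, the times and the depth, and on $R$ in Proposition~\ref{prop:general}. They have not been optimized. The infinite-depth limit and the statistical results of \citet{minoza2026} are separate from the diagram and are not addressed.

\end{document}
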